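# Explicit Proportional Sections of ℓ₁ with Distortion (log log d)^{1/2+o(1)}

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace of $\mathbb{R}^d$ has distortion at most $\kappa$ if all its vectors satisfy $\sqrt d\,\|x\|_2\le\kappa\|x\|_1$. Random subspaces of proportional dimension have constant distortion, and it is an old problem to construct such subspaces deterministically. First, we show how to grow a *seed*, a subspace of $\mathbb{R}^r$ with constant distortion and small codimension, into a proportional subspace of $\mathbb{R}^d$. Kronecker powers, as used for Lean Walsh transforms, give distortion exponential in $\ell=\log d/\log r$. We obtain $O(\sqrt{\log\ell})$ when $r$ lies between $2^{(\log\log d)^3}$ and a small fixed power of $d$. Second, for every fixed $\eta>0$ and all large $d$, we construct in deterministic polynomial time a subspace of dimension at least $(1-\eta)d$ with distortion $(\log\log d)^{1/2+o(1)}$. The best earlier bound known to us, due to Guruswami, Lee and Razborov, is $(\log d)^{O(\log\log\log d)}$.

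## Introduction

Fast random projections rely on spreading the mass of a vector over many coordinates. Ailon and Liberty [2] measured the spreading done by a fixed matrix through an $\ell_2\to\ell_4$ norm. Liberty, Ailon and Singer [1] observed that such norms can be computed for a small seed and then carried to any dimension by Kronecker powers, which they called Lean Walsh transforms. The price is that any constant lost in the seed is lost again in each of the $\ell$ factors. We ask how much of this price is necessary when spreading is measured by the $\ell_1$ norm and is required of every vector in a subspace.

Kashin [3] showed that for every $\eta>0$ there are subspaces of dimension $(1-\eta)d$ with distortion $O_\eta(1)$; see also [4]. His proof is probabilistic, and finding an explicit example is a well-known problem [5]. Here *explicit* means computable in deterministic time polynomial in $d$.

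Indyk [6] combined uncertainty principles with randomness extractors to obtain distortion $1+o(1)$, but only in dimension $d/2^{(\log\log d)^{O(1)}}$; see also [7]. For proportional dimension, Guruswami, Lee and Razborov [8] reached $(\log d)^{O(\log\log\log d)}$ using expander codes. With $d^\gamma$ random bits, Guruswami, Lee and Wigderson [9] obtained a bound that is independent of $d$ but at least exponential in $1/\gamma$. Indyk and Szarek [10] obtained a similar bound from Kronecker powers. Explicit restricted isometries also give sections, but the orders reached in [11, 12] imply only polynomial distortion.

In this work we replace the exponential dependence on $\ell$ by $\sqrt{\log\ell}$, for a fixed codimension ratio and seeds in the size range stated in the abstract. Applying the construction twice lets us start from a seed small enough for exhaustive search. This gives an explicit subspace with distortion $(\log\log d)^{1/2+o(1)}$. It is the kernel of a $\{0,\pm1\}$ matrix that can be applied in $O(d\log d)$ operations. We do not reach constant distortion.

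| | Dimension | Distortion | Random bits |
|---|---|---|---|
| Kashin [3] | $(1-\eta)d$ | $O(1)$ | $O(d^2)$ |
| [9, 10] | $(1-\eta)d$ | $(1/\gamma)^{O(1/\gamma)}$ | $d^\gamma$ |
| Indyk [6] | $d/2^{(\log\log d)^{O(1)}}$ | $1+o(1)$ | none |
| Guruswami, Lee, Razborov [8] | $(1-\eta)d$ | $(\log d)^{O(\log\log\log d)}$ | none |
| This work | $(1-\eta)d$ | $O(\sqrt{\log(1/\gamma)})$ | $d^\gamma$ |
| This work | $(1-\eta)d$ | $(\log\log d)^{1/2+o(1)}$ | none |

Table 1: Sections of $\ell_1^d$, for fixed $0<\eta<1$ and $0<\gamma\le1/2$ and large $d$.

Section 1 collects three ways of spreading mass. The one in Section 1.2 takes a sparse vector to a flat one in a single step. Section 2 applies it at every scale of sparsity, so that the costs of the scales add instead of multiplying. Logarithms are to base 2, and $x_B$ denotes the restriction of $x$ to the coordinates in $B$.

## 1 Spreading the mass of a vector

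### 1.1 Seeds and their powers

**Definition 1.1.** *A $(\beta,\kappa)$-matrix of size $r$ is a $\{0,\pm1\}$ matrix with $r$ columns and at most $\beta r$ rows whose kernel has distortion at most $\kappa$. We always take $\kappa\ge1$.*

**Lemma 1.1** (Kashin [3]; see also [15]). *For every $0<\beta<1$ there is a $\kappa_0(\beta)$ such that a random $\lfloor\beta r\rfloor\times r$ sign matrix is a $(\beta,\kappa_0)$-matrix with probability tending to 1 as $r\to\infty$.*

Low distortion means that no small set of coordinates holds all of the mass.

**Fact 1.1.** *Let $y$ lie in a subspace of $\mathbb{R}^r$ with distortion at most $\kappa$. If $|B|\le r/(4\kappa^2)$, then $\|y_{B^c}\|_2\ge\|y\|_2/(2\kappa)$.*

*Proof.* We have $\sqrt r\,\|y\|_2/\kappa\le\|y\|_1\le\sqrt{|B|}\,\|y\|_2+\sqrt r\,\|y_{B^c}\|_2$. □

Let $Y$ be the kernel of a $(\beta,\kappa)$-matrix of size $r$. Its power $Y^{\otimes w}$ consists of the $w$-dimensional arrays whose axis-parallel lines all lie in $Y$. It is cut out by at most $w\beta r^w$ equations with coefficients $0,\pm1$.

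**Lemma 1.2** (Indyk and Szarek [10]). *$Y^{\otimes w}$ has distortion at most $\kappa^w$.*

*Proof.* View $y\in Y^{\otimes w}$ as a matrix with rows in $Y^{\otimes(w-1)}$ and columns in $Y$, and put $c=\sqrt r/\kappa$. By induction and the triangle inequality,
$$\|y\|_1\ge c^{w-1}\sum_i\|y(i,\cdot)\|_2\ge c^{w-1}\Big(\sum_j\|y(\cdot,j)\|_1^2\Big)^{1/2}\ge c^w\|y\|_2 .\qquad\square$$

### 1.2 An $\ell_4$ bound for sub-Hadamard matrices

Let $q$ be a power of 2 and let $R\ge3$ divide $q-1$. Write $\psi(a)=(-1)^{\mathrm{Tr}(a)}$ for $a\in\mathbb{F}_q$. The functions $a\mapsto\psi(\xi a)$ are the rows of a Walsh-Hadamard matrix. Let $T_1,\dots,T_R$ be the cosets of the subgroup of index $R$ in $\mathbb{F}_q^*$. Let $Q_f$ be the orthogonal projection onto the span of the rows with $\xi\in T_f$. These projections are mutually orthogonal and commute with translations.

We show that on sparse vectors $Q_f$ acts as $I/R$, up to a flat error. As in [2], flatness is measured by a fourth moment. The computation is a standard use of Weil's bound.

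**Theorem 1.1** (Weil; [16, Theorem 5.41]). *Let $\chi$ be a multiplicative character of $\mathbb{F}_q$ of order $h>1$, with $\chi(0)=0$. If a monic polynomial $F$ with $k\ge1$ distinct roots in its splitting field is not an $h$-th power, then $|\sum_a\chi(F(a))|\le(k-1)\sqrt q$.*

**Lemma 1.3.** *If $u\in\mathbb{R}^q$ has at most $q^{1/4}$ nonzero entries, then for every $f$,*
$$\|Q_fu-u/R\|_4\le2q^{-1/4}\|u\|_2. \tag{1}$$

*Proof.* We have $Q_f(a,b)=q^{-1}\sum_{\xi\in T_f}\psi(\xi(a+b))$. Expand the indicator of $T_f$ in the $R$ characters satisfying $\chi^R=1$. The Gauss sum of a nontrivial character has modulus $\sqrt q$, so
$$RQ_f=I-\frac Jq+\sum_{\chi\ne1}\frac{c_\chi}{\sqrt q}M_\chi . \tag{2}$$
Here $J$ is the all-ones matrix, $M_\chi(a,b)=\chi(a+b)$, and $|c_\chi|=1$. For $\chi$ of order $h>1$,
$$\|M_\chi u\|_4^4=\sum_{b_1,\dots,b_4}u_{b_1}u_{b_2}u_{b_3}u_{b_4}\sum_a\chi\big((a+b_1)(a+b_2)(a+b_3)^{h-1}(a+b_4)^{h-1}\big).$$
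If some value occurs exactly once among the $b_i$, Theorem 1.1 bounds the inner sum by $3\sqrt q$. Otherwise the $b_i$ form two equal pairs, and we bound it by $q$. Since $\|u\|_1^4\le\sqrt q\,\|u\|_2^4$,
$$\|M_\chi u\|_4^4\le3\sqrt q\,\|u\|_1^4+3q\|u\|_2^4\le6q\|u\|_2^4 .$$
Also $\|Ju/q\|_4\le q^{-1/4}\|u\|_2$. Thus each of the $R$ terms other than $I$ in (2) maps $u$ to a vector of $\ell_4$ norm at most $2q^{-1/4}\|u\|_2$. □

### 1.3 From almost flat to flat

The next lemma is a form of the expander code argument of [8, 9]. We use the Gabber-Galil graphs [17], [18, Theorem 8.2]. For every perfect square $M$ they are explicit 8-regular multigraphs on $M$ vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2$.

**Lemma 1.4.** *Let $D\le d$ be powers of 4, with $\log D$ divisible by 18. Let $W\subset\mathbb{R}^D$ have distortion at most $\kappa'$. There are two explicit partitions of the $d$ coordinates into ordered blocks of size $D$ with the following property. If every block of $x$ in both partitions lies in $W$, then there is a set $\Omega$ with*
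$$|\Omega|\le8\kappa'^2D^{-1/9}d,\qquad\|x_{\Omega^c}\|_2^2\le32\kappa'^6\|x\|_1^2/d. \tag{3}$$

*Proof.* Identify the coordinates with the walks of length $t=\frac13\log D$ in the graph on $M=d/D$ vertices. Partition them once by their first vertex and once by their last. Since $(5\sqrt2/8)^6<1/2$, the $t$-step transition matrix has nontrivial eigenvalues of modulus at most $\theta=D^{-1/18}$. Put $\alpha=1/(8\kappa'^2)$.

Let $a_v$ be the $\ell_2$ norm of $x$ on the walks starting at $v$. Then $\|a\|_1\le\kappa'\|x\|_1/\sqrt D$. The set $B=\{v:a_v>\|a\|_1/(\alpha M)\}$ has at most $\alpha M$ elements, and
$$\sum_{v\notin B}a_v^2\le\frac{\|a\|_1^2}{\alpha M}\le\frac{8\kappa'^4\|x\|_1^2}{d}. \tag{4}$$

Let $\pi(v)$ be the fraction of the walks ending at $v$ that start in $B$. The eigenvalue bound gives $\sum_v(\pi(v)-|B|/M)^2\le\theta^2\alpha M$. Hence at most $\theta^2M/\alpha$ vertices have $\pi(v)>2\alpha$. Let $\Omega$ consist of the walks ending at those vertices. Its size is as claimed.

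At any other end vertex, Fact 1.1 bounds the squared norm of the block by $4\kappa'^2$ times the squared norm of its part that starts outside $B$. Sum these bounds and use (4). □

## 2 Growing a seed

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $0<\beta\le1/3$, let $d\ge d_0(\beta)$ be a power of 4, and let $r$ be a power of 2 with*
$$2^{(\log\log d)^3}\le r\le d^{1/C}.$$
*Put $\ell=\log d/\log r$. Given a $(\beta,\kappa)$-matrix of size $r$ (the seed) with $\kappa\le\log\log d$, one can compute in deterministic time $d^{O(1)}$ a*
$$\Big(C\beta,\ C\kappa^C\sqrt{\log\ell/\beta}\Big)\text{-matrix}$$
*of size $d$. If the seed can be applied in $Tr$ arithmetic operations, the result can be applied in $O(d(T+\log d))$ operations.*

The coordinates will be arranged in a table with short rows. Each row is required to lie in a power of the kernel of the seed, which spreads its mass over many columns. Within a column, for every scale of sparsity, the rows are hashed into buckets, and equations based on Lemma 1.3 are imposed on each bucket. Different columns use different hash functions, in the spirit of Justesen's codes [13]. It is therefore enough for most hash functions to behave well.

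### 2.1 Hash functions and mixing matrices

The hash functions come from a linear extractor. Linearity makes the bucket equations diagonal in the Walsh-Hadamard basis, an idea that also appears in [14].

**Theorem 2.2** (Trevisan [19]; Raz, Reingold and Vadhan [20]; see [21] for the linear form). *There is an absolute integer $C_0$ such that the following holds for large $n$ and integers $C_0\log^3n\le a\le\lambda\le n$. For some $t\le C_0\log^3n$ there is a list of $2^t$ linear maps $g:\mathbb{F}_2^n\to\mathbb{F}_2^{n-\lambda}$, each computable in polynomial time, with this property. If a random $v$ takes every value with probability at most $2^{\lambda-n-a}$, and $g$ is drawn uniformly from the list independently of $v$, then $g(v)$ is within total variation distance $1/n$ of uniform.*

When $\lambda=n$ the conclusion holds trivially for every distribution of $v$. The next lemma will keep the equations of different scales from overlapping.

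**Lemma 2.1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $R\ge\max(3,L)$, let $m$ be the power of 2 in $[2R^2,4R^2)$, and let $p=\lceil C_1m/R\rceil$. In time $2^{O(R^5)}$ one can find $p\times m$ sign matrices $B_{j,f}$, for $j\le L$ and $f\le R$, such that $G_{j,f}=B_{j,f}^TB_{j,f}/(pR)$ satisfy*

*i) $\frac12I\preceq\sum_fG_{j,f}\preceq2I$ for every $j$;*

*ii) $\sum_jG_{j,f_j}\preceq2I$ for every choice of $f_1,\dots,f_L$.*

*Proof.* Choose the signs independently at random. A random sign matrix with $M$ rows and $m$ columns has its singular values within $O(\sqrt m)$ of $\sqrt M$, except with probability $2e^{-m}$ [22, Theorem 4.6.1]. Apply this to the $L$ stacked matrices in (i), which have $pR$ rows, and to the $R^L$ stacked matrices in (ii), which have at most $pR$ rows. For large $C_1$ the deviation is at most $\sqrt{pR}/4$, which gives (i) and (ii). Since $2(L+R^L)e^{-m}<1$, a valid choice exists. There are $O(R^5)$ signs, so exhaustive search finds one. □

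### 2.2 The equations

Let $Y$ be the kernel of the seed. Put
$$w=C_0+1,\qquad K=r^w,\qquad D=K^{900},\qquad n=\log(d/K).$$
We take $C\ge900w$. Then $D\le d$, and $n\ge\max(100\log K,\frac12\log d)$.

Define the scales by $\lambda_1=n$ and $\lambda_{j+1}=\lceil0.9\lambda_j\rceil$. Let $L$ be the last index with $\lambda_L\ge100\log K$. Then
$$L=O(\log\ell),\qquad K^{80}\le2^{0.8\lambda_L}\le K^{90}. \tag{5}$$
Let $R=2^s-1$ be the least number of this form with $R\ge L/\beta$, so that $R\le3L/\beta$. Take $m$, $p$ and $B_{j,f}$ from Lemma 2.1.

The numbers $\kappa,L,R,m$ are all $O_\beta((\log\log d)^2)$, whereas $K\ge r\ge n\ge\frac12\log d$. We choose $d_0(\beta)$ so that each of the finitely many fixed polynomials in $\kappa,L,R,m$ that occur below is at most $n$.

Index the coordinates by $V\times Z\times[m]$, where $V=\mathbb{F}_2^n$ and $|Z|=K/m$. A vector $x$ is then a table with cells $x(v,z)\in\mathbb{R}^m$ and rows $x_v\in\mathbb{R}^K$.

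For each $j$, apply Theorem 2.2 with $\lambda=\lambda_j$ and $a=\log K$. The number $|Z|\ge r^{C_0}$ is a power of 2 and hence a multiple of the length of the list. Assign a map $g_{j,z}$ to each column $z\in Z$, using every map in the list equally often.

The kernel of $g_{j,z}$ has dimension at least $\lambda_j$. Choose in it a subspace $E_{j,z}$ of size
$$q_j=2^{s\lfloor\lambda_j/s\rfloor}>2^{\lambda_j-s},$$
and identify $E_{j,z}$ linearly with $\mathbb{F}_{q_j}$. Note that $R$ divides $q_j-1$, so the sets $T_f$ of Section 1.2 are defined.

**Definition 2.1.** *The matrix $A$ consists of the following equations.*

*i) Every row $x_v$ lies in $Y^{\otimes w}$.*

*ii) For every $j$ and $z$, every coset $v_0+E_{j,z}$, every $f$ and every $\xi\in T_f\subset\mathbb{F}_{q_j}$,*
$$B_{j,f}\sum_{a\in E_{j,z}}\psi(\xi a)\,x(v_0+a,z)=0 .$$

*iii) Every block of $x$ in the two partitions of Lemma 1.4 lies in $Y^{\otimes900w}$.*

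**Fact 2.1.** *$A$ has entries $0,\pm1$ and $O(\beta d)$ rows. It can be computed in time $d^{O(1)}$ and applied in $O(d(T+\log d))$ operations.*

*Proof.* Parts (i) and (iii) contribute at most $1801w\beta d$ equations and cost $O(Td)$ operations. Part (ii) contributes at most $L|Z||V|p=Ldp/m\le2C_1\beta d$ equations. Its Walsh-Hadamard transforms cost $O(d\sum_j\lambda_j)=O(d\log d)$, and its products with the $B_{j,f}$ cost $O(Ldp)=O(d\log d)$. The fields and the lists of maps have at most $d$ elements, and the search in Lemma 2.1 takes time $d^{o(1)}$. □

Let $Q_{j,z,f}$ be the operator on $\mathbb{R}^V$ that applies $Q_f$ on every coset of $E_{j,z}$. Define
$$P_j=\bigoplus_{z\in Z}\ \sum_{f=1}^RQ_{j,z,f}\otimes G_{j,f}. \tag{6}$$

**Fact 2.2.** *Each $P_j$ is positive semidefinite and vanishes on $\ker A$. Moreover, $\sum_jP_j\preceq2I$.*

*Proof.* The first statement follows from (6) and Definition 2.1(ii). For the second, fix $z$. Every $Q_{j,z,f}$ commutes with the translations of $V$, so every Walsh character of $V$ is an eigenvector, with eigenvalue 0 or 1. For each $j$ the eigenvalue is 1 for at most one $f$. In the Walsh basis, $\sum_jP_j$ is therefore block diagonal. Each block is a sum of matrices $G_{j,f}$ with at most one term for each $j$. Apply Lemma 2.1(ii). □

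### 2.3 The distortion of the kernel

Fix $x\in\ker A$ with $\|x\|_2=1$, and put $\mu(v)=\|x_v\|_2^2$. Call a row *heavy* if $\mu(v)>2^{0.8\lambda_L-n}$. Write $x=x^++x^-$, where $x^+$ is the part of $x$ on the heavy rows. By (5) and $d=2^nK$,
$$\text{the heavy rows contain at most }K^{-79}2^n\text{ coordinates},\qquad\|x^-\|_\infty^2\le K^{91}/d. \tag{7}$$

**Lemma 2.2.** *$\|x^-\|_2^2\ge1/(768\,\kappa^{2w}R)$.*

*Proof.* We may assume that $\|x^+\|_2^2\ge1/2$. We will build a vector orthogonal to $x$ that has a substantial inner product with $x^+$.

*Step 1: separating the scales.* Partition the heavy rows into
$$S_1=\{v:\mu(v)>2^{0.8\lambda_1-n}\},\qquad S_j=\{v:2^{0.8\lambda_j-n}<\mu(v)\le2^{0.8\lambda_{j-1}-n}\}\quad(2\le j\le L).$$
Call $j$ *active* if $\mu(S_j)\ge1/K$. Since $L/K\le1/4$, the active scales have total mass at least $1/4$.

Fix an active $j$, and write $\lambda=\lambda_j$ and $q=q_j$. Let $\nu$ be $\mu$ conditioned on $S_j$. For $j\ge2$ we have $0.8\lambda_{j-1}\le8\lambda/9$, so
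$$\nu(v)\le K2^{8\lambda/9-n}\le2^{\lambda-n}/K .$$
Draw $v$ from $\nu$ and $z$ uniformly from $Z$, independently. By Theorem 2.2, $g_{j,z}(v)$ is within $1/n$ of uniform. For $j=1$ this is trivial.

Call a value of $g_{j,z}(v)$ *crowded* if its probability exceeds $2^{\lambda-n+1}$, twice the uniform probability. The crowded values have total probability at most $2/n$. Let $u_j$ be the restriction of $x$ to the cells $(v,z)$ for which $v\in S_j$ and $g_{j,z}(v)$ is not crowded.

By Markov's inequality, rows of total $\nu$-measure at least $1/2$ lose at most a fraction $4/n\le1/(4\kappa^{2w})$ of their coordinates in this restriction. Apply Fact 1.1 and Lemma 1.2 to these rows. This gives $\|u_j\|_2^2\ge\mu(S_j)/(8\kappa^{2w})$, and so
$$U:=\sum_{j\text{ active}}\|u_j\|_2^2\ge\frac1{32\kappa^{2w}}. \tag{8}$$

*Step 2: the buckets are sparse and light.* Fix a column $z$ and a coset $c$ of $E_{j,z}$. Let $u_{j,c}$ be the corresponding part of $u_j$, and suppose it is nonzero. The map $g_{j,z}$ is constant on $c$, and its value there is not crowded. Since $z$ is drawn with probability at least $1/K$,
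$$\|u_{j,c}\|_2^2\le\mu(S_j\cap c)\le\nu(c)\le2K2^{\lambda-n}. \tag{9}$$
Every row of $S_j$ has mass greater than $2^{0.8\lambda-n}$. Using $\lambda\ge100\log K$ and $s\le\log K$, we get
$$|S_j\cap c|\le2K2^{0.2\lambda}\le2^{(\lambda-s)/4}\le q^{1/4}. \tag{10}$$

*Step 3: the error is flat.* Let $G_j=\sum_fG_{j,f}$, and obtain $\tilde u_j$ by applying $G_j^{-1}$ to each cell of $u_j$. This keeps the same nonzero cells and at most doubles their norms. By (6),
$$P_j\tilde u_j=\frac{u_j}R+e_j,\qquad e_j=\Big(\bigoplus_z\sum_f\big(Q_{j,z,f}-I/R\big)\otimes G_{j,f}\Big)\tilde u_j. \tag{11}$$
On each coset, (10) lets us apply Lemma 1.3 to each of the $m$ components of $(I\otimes G_{j,f})\tilde u_j$. Since $\|G_{j,f}G_j^{-1}\|\le4$, summing over $f$ gives
$$\|e_{j,c}\|_4\le8Rq^{-1/4}\|u_{j,c}\|_2 .$$
Now sum fourth powers over all columns and cosets. By (9) and $\|u_j\|_2\le1$,
$$\|e_j\|_4^4\le(8R)^4q^{-1}\cdot2K2^{\lambda-n}\le(8R)^42^{s+1}K2^{-n}\le K^22^{-n}.$$
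By Hölder's inequality and (7), the restriction of $e_j$ to all of the heavy rows has $\ell_2$ norm at most
$$\big(K^{-79}2^n\cdot K^22^{-n}\big)^{1/4}\le K^{-19}=:\zeta. \tag{12}$$

*Step 4: combining the scales.* Let $y=\sum_jP_j\tilde u_j$, where this and the following s\ums run over the active scales. By Fact 2.2, $\langle y,x\rangle=0$. By (8), $L\zeta\le U/(2R)$. Since $\langle u_j,x^+\rangle=\|u_j\|_2^2$, equations (11) and (12) give
$$\langle y,x^+\rangle\ge\frac UR-L\zeta\ge\frac U{2R}.$$
The block row formed by the operators $P_j^{1/2}$ has squared norm $\|\sum_jP_j\|\le2$. Each $\tilde u_j$ is supported on heavy rows, so (11) and (12) also give
$$\|y\|_2^2\le2\sum_j\langle P_j\tilde u_j,\tilde u_j\rangle\le2\sum_j\Big(\frac{2\|u_j\|_2^2}R+2\zeta\Big)\le\frac{6U}R .$$
Finally, $\langle y,x^-\rangle=-\langle y,x^+\rangle$. By the Cauchy-Schwarz inequality $\|x^-\|_2^2\ge U/(24R)$, and (8) completes the proof. □

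*Proof of Theorem 2.1.* By Fact 2.1, only the distortion remains to be bounded. Apply Lemma 1.4 with $\kappa'=\kappa^{900w}$. It gives a set $\Omega$ with $|\Omega|\le8\kappa'^2K^{-100}d$. By (7) and Lemma 2.2,
$$\|x_{\Omega^c}\|_2^2\ge\|x^-\|_2^2-8\kappa'^2K^{-9}\ge\frac1{1536\,\kappa^{2w}R}.$$
Comparing with (3), we obtain $d\le32\cdot1536\,\kappa'^6\kappa^{2w}R\,\|x\|_1^2$. The theorem follows because $\|x\|_2=1$ and $R=O(\log\ell/\beta)$. □

### 2.4 Choosing the seed

**Theorem 2.3.** *Fix $0<\eta<1$. For all sufficiently large $d$, a deterministic polynomial time algorithm outputs a $\{0,\pm1\}$ matrix with $d$ columns and at most $\eta d$ rows whose kernel has distortion*
$$O_\eta\Big(\sqrt{\log\log d}\;(\log\log\log d)^{O(1)}\Big).$$
*After this preprocessing, the matrix can be applied in $O(d\log d)$ operations.*

*Proof.* Deleting columns does not increase the distortion of the kernel. We may therefore round $d$ up to a power of 4 and aim for at most $\eta d/4$ rows. Put $\beta=\eta/(4C^2)$.

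Let $r_1$ be the least power of 4 that is at least $2^{(\log\log d)^3}$. Let $r_2$ be the least power of 2 that is at least $2^{(\log\log r_1)^3}$. Then $r_2=(\log d)^{o(1)}$.

Search all $\lfloor\beta r_2\rfloor\times r_2$ sign matrices for one whose kernel has the least distortion. The distortion is attained at a vertex of the intersection of the kernel with the $\ell_1$ ball. The kernel vectors supported within the support of such a vertex form a line, so the vertices can be found by trying all supports. The search takes time $2^{O(r_2^2)}=d^{o(1)}$. By Lemma 1.1 it finds a $(\beta,\kappa_0(\beta))$-matrix.

Theorem 2.1 turns this into a $(C\beta,\kappa_1)$-matrix of size $r_1$, with $\kappa_1=O_\eta(\sqrt{\log\log\log d})$. A second application gives a matrix of size $d$ with at most $C^2\beta d$ rows and distortion $O_\eta(\kappa_1^C\sqrt{\log\log d})$. Its application time is $O(d(r_2+\log r_1+\log d))=O(d\log d)$. □

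**Theorem 2.4.** *Fix $0<\eta<1$ and $0<\gamma\le1/2$. For $d\ge d_0(\eta,\gamma)$, a polynomial time algorithm using at most $d^\gamma$ random bits outputs a subspace of dimension at least $(1-\eta)d$. With probability $1-o(1)$ its distortion is $O_\eta(\sqrt{\log(1/\gamma)})$.*

*Proof.* Let $r$ be the largest power of 2 not exceeding $d^{\min(\gamma/2,1/C)}$. Draw a seed from Lemma 1.1 with $\beta=\eta/(4C)$, using at most $r^2$ bits. Round $d$ up as before and apply Theorem 2.1, with $\ell=O(1/\gamma)$. □

**Remark 2.1.** Kashin and Temlyakov [23] showed that if $\ker A$ has distortion at most $\kappa$ and $1\le k\le d/(16\kappa^2)$, then $\ell_1$ minimization recovers every $x$ from $Ax$ with $\ell_2$ error at most $k^{-1/2}\min_{|S|\le k}\|x_{S^c}\|_1$. Theorem 2.3 therefore gives explicit compressed sensing matrices with at most $\eta d$ rows for sparsity $d/(\log\log d)^{1+o(1)}$.

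### 2.5 Comparison to earlier constructions

The constructions in [8, 9] move mass from each scale of sparsity to the next, and Kronecker powers spread it along one axis at a time. Each step is guaranteed to pass on only a fraction of the mass it receives, so the losses multiply.

In Lemma 2.2 the mass at any scale reaches the light rows in one step. Lemma 1.3 allows a bucket to hold as many as $q^{1/4}$ heavy cells. One bucket size therefore serves a whole range of densities, whose logarithms differ by a constant factor, and $L=O(\log\ell)$ sizes suffice. The only cost that grows with $\ell$ comes from dividing the available equations among these $L$ scales.

## 3 Conclusion and future work

We have shown that a seed of constant distortion, in the size range of Theorem 2.1, can be grown to dimension $d$ at a cost of $O(\sqrt{\log\ell})$ in distortion. For every fixed $\eta$, this yields explicit subspaces of dimension at least $(1-\eta)d$ with distortion $(\log\log d)^{1/2+o(1)}$.

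The problem of constant distortion remains open. The remaining loss comes from the number of scales, which would decrease if Lemma 1.3 could be extended to much denser vectors. Our result also concerns only $\ell_1$ flatness on a subspace. It does not supply the linear time isometric preprocessing asked for in [1].
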